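# Explore–Exploit Relays under Weakly Coupled Beacon-referenced Cyclic Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In beacon-referenced cyclic pursuit, each of $n$ unit-speed agents steers with respect to a fixed beacon and to the next agent in a cycle. Earlier work found circling equilibria and shape-preserving spirals, and suggested that the law might also model explore–exploit behavior. We prove that such behavior arises spontaneously. We consider identical agents that give small weight to their neighbor, with parameters in an open set that is the same for all $n$. The initial distances to the beacon must be large enough, differ by a fixed factor between neighbors, and alternately rise and fall around the cycle (with one exception when $n$ is odd). The initial headings must avoid a small arc. The solution then exists for all time. At every late time, at least $\lfloor n/2\rfloor$ agents are within a fixed distance of the beacon, and at least $\lfloor n/2\rfloor$ are at a distance proportional to the elapsed time. For even $n$ these roles are permanent. For odd $n$ and almost every such initial state, the agents relieve one another forever: each makes infinitely many excursions of unbounded range, and returns to a fixed neighborhood of the beacon after each one. For three agents the ordering condition is automatic, and for any given density of initial states there are parameters for which this relay has probability arbitrarily close to one.

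## 1. Introduction

A collective attached to a site of interest has two competing tasks: keeping some members at the site, and sending others to search its surroundings. Search with repeated returns occurs in nature, for example in the widening loops of desert ants (Wehner and Srinivasan, 1981). In a robotic team, such behavior is usually programmed with assigned roles, timers or communication. It is natural to ask whether a single memoryless steering law, shared by all agents, can produce it.

Cyclic pursuit is a simple setting for this question. It yields circular formations under several feedback laws (Marshall et al., 2004; Yao et al., 2025). Under the constant bearing (CB) law of Wei et al. (2009), it also yields spiraling, rectilinear and precessing motions (Galloway et al., 2013, 2016). Galloway and Dey (2015, 2016, 2017) added a stationary beacon to the CB law. They characterized the circling equilibria, obtained local stability conditions for two agents and necessary conditions for $n$ agents, and found invariant manifolds of shape-preserving spirals. They later studied circling equilibria in three dimensions (Galloway and Dey, 2019). Their 2017 paper suggests that the framework could model explore–exploit behavior. However, in all the motions analyzed there, the agents remain equidistant from the beacon, so that no agent explores while another stays behind.

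The main contribution of this work is a proof that their law, without modification, produces a division of labor and a perpetual exchange of roles. The result holds for an open set of parameters with weak attention to the neighbor, and for an open, unbounded set of "zigzag" initial states (Theorem 3.1). When $n$ is odd, almost every such state gives
$$\liminf_{t\to\infty}\rho_{ib}(t)<\infty,\qquad \limsup_{t\to\infty}\rho_{ib}(t)/t>0\qquad\text{for every agent } i,$$
where $\rho_{ib}$ is the distance to the beacon. In celestial mechanics, unbounded motions that keep returning are called *oscillatory* (Chazy, 1922; Sitnikov, 1960). Here the motion of each agent is oscillatory for almost all states in an open set. We know of no earlier result of this kind for a pursuit law.

Several ingredients have precedents. The role of parity is familiar from rings of inhibitory elements (Mallet-Paret and Smith, 1990; Elowitz and Leibler, 2000). Growing cycles in which each component empties in turn occur in manufacturing networks (Kumar and Seidman, 1990). Averaging, and the reduction of a resonance to a perturbed pendulum, are classical (see Neishtadt, 2014), as is the use of invariant cones.

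The difficulty specific to this problem is that every exchange of roles forces two neighbors through a resonance at equal radii. There they could be captured, or could collide, which makes the law singular. Since there are infinitely many exchanges, a small probability of failure at each one would not suffice. We show that the singularity itself supplies energy to the pendulum, which keeps the agents apart and prevents capture in its potential well. The only remaining obstruction is an unstable locked state, which attracts a null set.

Section 2 sets up the dynamics, and Section 3 states the results. Sections 4 and 5 analyze the motion away from resonance and through resonance. Section 6 assembles the global picture, and Section 7 treats the locked states and completes the proofs.

## 2. Problem Formulation

### 2.1 Agents and pursuit law

We identify the plane with $\mathbb C$, write $j=\sqrt{-1}$, and place the beacon at the origin. Agent $i$ has position $z_i$ and heading $\vartheta_i$, with
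$$\dot z_i=e^{j\vartheta_i},\qquad \dot\vartheta_i=u_i .$$
It attends to the beacon and to agent $i+1$, with indices modulo $n$. We call the pair $(i,i+1)$ *link $i$*. Put
$$\rho_i=|z_{i+1}-z_i|,\quad \rho_{ib}=|z_i|,\quad \kappa_i=\arg(z_{i+1}-z_i)-\vartheta_i,\quad \kappa_{ib}=\arg(-z_i)-\vartheta_i,$$
and let $\gamma_i=\frac{d}{dt}\arg(z_{i+1}-z_i)$. The beacon-referenced CB law is
$$u_i=\lambda\mu\sin(\kappa_{ib}-\alpha_0)+(1-\lambda)\mu\sin(\kappa_i-\alpha)+(1-\lambda)\gamma_i, \tag{1}$$
with gain $\mu>0$, weight $\lambda\in(0,1)$ and bearing offsets $\alpha_0,\alpha$. This is the law of Galloway and Dey (2017) under their homogeneity assumptions (A1)–(A4). It is smooth wherever all $\rho_i$ and $\rho_{ib}$ are positive.

### 2.2 Reduction to polar variables

Define
$$\ell=\frac1{(1-\lambda)\mu},\qquad \varepsilon=\frac{1-\lambda}{\lambda\sin\alpha_0},\qquad a=\frac{\lambda\cos\alpha_0}{1-\lambda},\qquad \beta=\alpha+\pi,\qquad b=\cos\beta .$$
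Except in the statements of Section 3, we measure length and time in units of $\ell$. Write
$$z_i=r_ie^{j\varphi_i},\qquad \kappa_{ib}=\frac\pi2+h_i,\qquad q_i=\frac{r_i}{r_{i+1}},\qquad x_i=\varphi_{i+1}-\varphi_i .$$
Then $\kappa_i=h_i+\chi(q_i,x_i)$, where $\chi(q,x)=\arg(e^{jx}-q)-\pi/2$. The closed loop dynamics become
$$
\begin{aligned}
\dot r_i&=\sin h_i,\qquad \dot\varphi_i=\frac{\cos h_i}{r_i},\\
\dot h_i&=-\frac{\sin h_i}{\varepsilon}+\Big(\frac1{r_i}-a\Big)\cos h_i+\sin\big(h_i+\chi(q_i,x_i)-\beta\big)-(1-\lambda)\gamma_i,
\end{aligned}\tag{2}
$$
where
$$\gamma_i=\operatorname{Re}\frac{e^{j(x_i-h_{i+1})}-e^{-jh_i}}{r_{i+1}e^{jx_i}-r_i}. \tag{3}$$

Let $D(q,x)=|q-e^{jx}|$ and $D_i=D(q_i,x_i)=\rho_i/r_{i+1}$. The neighbor acts mainly through the function
$$P(q,x)=\sin(\chi-\beta)=\frac{b(q-\cos x)-\sin\beta\,\sin x}{D}. \tag{4}$$
We will use the elementary bounds
$$D\ge|q-1|,\qquad |\chi_x|\le \frac1D,\qquad |P_q|\le|\chi_q|=\frac{|\sin x|}{D^2}\le\min\Big(\frac1D,\frac1{D^2}\Big). \tag{5}$$

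## 3. Explore–exploit behavior: Relay motion

The mean of $P$ over the relative phase is
$$g(q)=\frac1{2\pi}\int_0^{2\pi}P(q,x)\,dx=\frac b{2\pi}\int_0^{2\pi}\partial_qD(q,x)\,dx .$$
Suppose $b>0$. Since $D$ is strictly convex in $q$ when $\sin x\neq0$, the function $g$ is continuous and strictly increasing, with
$$g(0)=0,\qquad g(1)=2b/\pi,\qquad g(\infty)=b .$$

For small $\varepsilon$, (2) suggests that agent $i$ has mean radial velocity $\varepsilon v_i$, where
$$v_i=\frac1{r_i}-a+g(q_i). \tag{6}$$
If $a$ is close to $g(1)$, a distant agent should therefore drift outward when it is outside its neighbor, and inward when it is inside. An even cycle can settle into an alternating pattern, but an odd cycle cannot. This motivates the following definitions.

Agent $i$ is a *peak* if $\rho_{ib}$ exceeds both $\rho_{i-1,b}$ and $\rho_{i+1,b}$, and a *valley* if it is smaller than both. A state is *zigzag* if neighboring distances are distinct and at most one agent is neither a peak nor a valley. Peaks and valleys are equal in number, so a zigzag state has such an exceptional agent exactly when $n$ is odd.

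**Theorem 3.1.** *For every $\delta\in(0,\pi/8)$ there are $\sigma>0$, $H>0$ and $\lambda_0\in(0,1)$ with the following property. Let $n\ge2$ and $\mu>0$ be arbitrary, and let*
$$\lambda_0<\lambda<1,\quad -\frac{3\pi}4+\delta<\alpha<-\frac\pi2-\delta,\quad 0<\alpha_0<\pi,\quad \Big|\frac{\lambda\cos\alpha_0}{1-\lambda}+\frac2\pi\cos\alpha\Big|<\sigma. \tag{7}$$
*Let $\mathcal Z$ be the open set of zigzag states such that, for every $i$,*
$$\rho_{ib}>H\ell,\qquad \Big|\log\frac{\rho_{ib}}{\rho_{i+1,b}}\Big|>\delta,\qquad \kappa_{ib}\notin\Big[-\frac\pi2-\delta,-\frac\pi2+\delta\Big]\pmod{2\pi}.$$
*At time $t$, call agent $i$ a guard if $\rho_{ib}\le H\ell$, and an explorer if $\rho_{ib}\ge\frac12\sigma(1-\lambda)t$.*

*(a) Every solution starting in $\mathcal Z$ exists for all $t\ge0$, with all $\rho_i$ and $\rho_{ib}$ bounded away from zero. At every sufficiently large time there are at least $\lfloor n/2\rfloor$ guards and at least $\lfloor n/2\rfloor$ explorers.*

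*(b) If $n$ is even, then at all large times the initial valleys are guards and the initial peaks are explorers.*

*(c) If $n$ is odd, then Lebesgue-almost every solution starting in $\mathcal Z$ is a relay, in the following sense. There are an index $i_0$ and times $t_1<t_2<\cdots$, with $\liminf t_{k+1}/t_k>1$, such that for successive large $k$ the agent $i_0-k$ is alternately a guard and an explorer at time $t_k$. In particular, for every $i$,*
$$\liminf_{t\to\infty}\rho_{ib}(t)\le H\ell,\qquad \limsup_{t\to\infty}\frac{\rho_{ib}(t)}t\ge\frac{\sigma(1-\lambda)}2 .$$

No condition is imposed on the polar angles of the agents. For $n=3$, every state with distinct distances is zigzag. For larger odd $n$, such a state becomes zigzag if we number the agents so that the innermost $\lfloor n/2\rfloor$ alternate with the outermost $\lfloor n/2\rfloor$, and the median agent comes last.

**Corollary 3.2.** *Let the initial state of three agents have a probability density, and let $\eta>0$. There is a nonempty open set of parameters $(\mu,\lambda,\alpha,\alpha_0)$ for which the solution is a relay with probability at least $1-\eta$. The same holds for every odd $n\ge3$ if the agents are numbered at time zero as just described.*

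**Corollary 3.3.** *Consider a relay from Theorem 3.1(c), and any point at distance $L>H\ell$ from the beacon. Every agent passes within $60(1-\lambda)L$ of that point at arbitrarily large times.*

The proofs are completed in Section 7.

## 4. Radial drift away from resonance

Fix $\delta$. Under (7) we have $\pi/4+\delta<\beta<\pi/2-\delta$, and $g/b$ does not depend on $\beta$. We can therefore choose the following constants, in this order, depending only on $\delta$:

- $\Delta>0$ such that $|g(q)-g(1)|\ge\Delta$ for $|\log q|\ge\delta/4$;
- $\omega\in(0,\delta/100]$ such that $|g(q)-g(1)|+9|q-1|\le\Delta/10$ for $|\log q|\le3\omega$;
- $\sigma\in(0,\Delta/80]$ such that $|g(q)-g(1)|\ge8\sigma$ for $|\log q|\ge\omega/2$;
- $H=4/\sigma$.

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\delta$. For $\lambda_0$ close to one, (7) gives $1-\lambda\le\varepsilon\le2(1-\lambda)$. We take $\varepsilon$ small in terms of $\delta$ alone, which determines $\lambda_0$, and we put $\nu=\sqrt\varepsilon$.

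The last condition in (7) reads $|a-g(1)|<\sigma$. Hence $a$ and $b-a$ both lie in $[c,1]$. Moreover, for $s=\pm1$,
$$sv_i\ge6\sigma\quad\text{if } s\log q_i\ge\omega/2 \text{ and either } s=1 \text{ or } r_i\ge H/4. \tag{8}$$

Consider a solution starting in $\mathcal Z$. Let $[0,T^*)$ be the largest interval on which it exists with all $D_i>\varepsilon$.

**Lemma 4.1.** *We have $T^*>\nu$. At time $\nu$ the peaks and valleys are unchanged, $r_i\ge H-1$, and $|\log q_i|\ge0.9\,\delta$. On $[\nu,T^*)$ we have $r_i\ge1/4$, $|h_i|\le8\varepsilon$, and*
$$\frac d{dt}(r_i+\varepsilon h_i)=\varepsilon\Big[\frac1{r_i}-a+P(q_i,x_i)+O(\varepsilon)\Big]. \tag{9}$$
*If $T^*<\infty$, then some $D_i$ tends to $\varepsilon$ as $t\to T^*$.*

*Proof.* On $[0,\nu]$ each agent moves a distance at most $\nu$. This gives the assertions about distances at time $\nu$, together with $\rho_i\ge c$ and $|\gamma_i|\le C$. Thus
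$$|\dot h_i+\varepsilon^{-1}\sin h_i|\le6. \tag{10}$$
Initially $|h_i|<\pi-\delta$. By (10), $\frac d{dt}|h_i|\le-c|h_i|/\varepsilon$ while $|h_i|\ge8\varepsilon$. Hence $|h_i|<8\varepsilon$ at time $\nu$.

Now suppose that $r_l\ge1/4$, $|h_l|\le8\varepsilon$ and $D_l\ge\varepsilon$ for all $l$. Since $\rho_i\ge(r_i+r_{i+1})|\sin(x_i/2)|$ and $\rho_i\ge\varepsilon/4$, (3) gives
$$|\gamma_i|\le\frac{2|\sin(x_i/2)|+16\varepsilon}{\rho_i}\le68 .$$
So (9) and (10) follow from (2). By (10), $|h_i|$ cannot reach $8\varepsilon$. By (9), $r_i+\varepsilon h_i$ increases whenever $r_i\le1/3$, so $r_i$ cannot reach $1/4$. The bounds therefore persist. Since speeds are bounded, only the condition on the $D_i$ can fail in finite time. ∎

Next we remove the relative phase from (9). For $q\ne1$, let $S(q,x)=\int_0^x(P(q,x')-g(q))\,dx'$, which is periodic in $x$. Define
$$\hat r_i=r_i+\varepsilon h_i-\frac{\varepsilon r_iS(q_i,x_i)}{q_i-1}.$$

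**Lemma 4.2.** *Let $\nu\le m\le1$. At any time in $[\nu,T^*)$ at which $|\log q_i|\ge m$,*
$$\hat r_i=r_i\big(1+O(\varepsilon/m)\big),\qquad \dot{\hat r}_i=\varepsilon\big[v_i+O(\varepsilon/m^2)\big],$$
*with constants independent of $m$.*

*Proof.* Drop the index $i$. We have $|q-1|\ge cm(1+q)$ and $|S|\le C$, and (5) gives $|S_q|\le C/|q-1|$. By (2) and Lemma 4.1,
$$\dot r=O(\varepsilon),\qquad r\dot x=q-1+O\big(\varepsilon^2(1+q)\big),\qquad r\dot q=O\big(\varepsilon q(1+q)\big). \tag{11}$$
The derivative of $rS/(q-1)$ is therefore $P-g+O(\varepsilon/m^2)$. Multiply it by $\varepsilon$ and subtract from (9). ∎

## 5. Passage through resonance: Overtaking without collision

Fix a link $i$ and a sign $s=\pm1$, and put $w=s\log q_i$. Throughout this section we work on a time interval $I\subset[\nu,T^*)$ on which
$$|w|\le3\omega,\qquad s\log q_{i+1}\ge\delta/4. \tag{12}$$

### 5.1 Approach and departure

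Since $r_i\ge1/4$ and $|v_{i+1}|\le5$,
$$s(v_i-q_iv_{i+1})\le s\big(g(q_i)-g(q_{i+1})\big)+9|q_i-1|\le-0.9\,\Delta .$$
Let $\hat w=s\log(\hat r_i/\hat r_{i+1})$. By Lemma 4.2, we can fix $Y\ge100$, depending only on $\delta$, such that
$$|\hat w-w|\le\frac\nu2\quad\text{and}\quad r_i\dot{\hat w}\le-\frac{\varepsilon\Delta}2\qquad\text{whenever } |w|\ge \frac{Y\nu}2. \tag{13}$$
While in this range, $w$ cannot rise by more than $\nu$. Nor can it stay there forever, because $r_i\le r_i(0)+t$ implies $\int^\infty dt/r_i=\infty$.

### 5.2 The resonance zone

Introduce
$$\xi=-sx_i,\qquad y=-\frac s\nu\log\frac{r_i+\varepsilon h_i}{\hat r_{i+1}},\qquad p=g(q_{i+1}),\qquad d\tau=\frac{\nu\,dt}{r_{i+1}},$$
where $\xi$ is lifted continuously to $\mathbb R$. Then $y=-w/\nu+O(\nu)$, and $\tau\to\infty$ if $t\to\infty$. Let a prime denote $d/d\tau$. For $|y|\le2Y$, equations (9) and (11), with Lemma 4.2 for agent $i+1$, give
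$$\xi'=y+O(\nu),\qquad y'=F(\xi,p)+B+O(\nu),\qquad p'=O(\nu), \tag{14}$$
where
$$F(\xi,p)=s\big(p-P(1,-s\xi)\big),\qquad B=-s\big(P(q_i,x_i)-P(1,x_i)\big).$$
The estimate for $p'$ uses $|g'(q)|\le(q-1)^{-2}$, which follows from (5).

For $0<x<2\pi$ we have $P(1,x)=\sin(x/2-\beta)$. Also $0\le p\le\cos\beta<\sin\beta$. Hence $P(1,x)=p$ has exactly one root in $(0,2\pi)$. It is simple, and equals
$$x_*(p)=2\beta+2\arcsin p\in[2\beta,\pi]. \tag{15}$$
Thus $F$ has exactly one zero $\xi_k=\xi_k(p)$ in $(2\pi k,2\pi k+2\pi)$. This zero lies in $2\pi k+[\pi/2,3\pi/2]$, and $F$ passes through it from negative to positive with positive slope. The mean of $F$ over a period is $\bar F=s(p-g(1))\ge\Delta$.

So (14) is a perturbed pendulum on a tilted potential, with saddles at $(\xi_k,0)$. The collision points $(2\pi k,0)$ lie at the bottoms of the wells. Define the energy relative to the $k$-th saddle by
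$$E_k=\frac{y^2}2-\int_{\xi_k}^{\xi}F(\xi'',p)\,d\xi'',\qquad\text{so that}\qquad E_{k+1}=E_k+2\pi\bar F. \tag{16}$$

Divide the $\xi$-axis into *walls* $W_k=[2\pi k-d,2\pi k+d]$ and *cells* $C_k=[2\pi k+d,2\pi(k+1)-d]$. We choose $d\in(0,\pi/4)$ and $c_0>0$, depending only on $\delta$, so that $\int_{\xi_k}^\xi F\ge2c_0$ on $W_k$. Since $|F|\le2$,
$$0\le y^2/2-E_k\le20\qquad\text{on } W_k\cup C_k. \tag{17}$$
The next two lemmas apply as long as $t\in I$ and $|y|\le2Y$.

**Lemma 5.1 (walls).** *Suppose that $\xi\in W_k$ and $E_k\ge-c_0/2$ at some time. Then, until it leaves $W_k$, $\xi$ moves monotonically with $|y|\ge c$ and $D_i\ge c\nu$, and $E_k$ changes by $O(\nu\log(1/\nu))$. A complete crossing of $W_k$, in either direction, increases $E_k$ by at least $c\nu\log(1/\nu)$.*

*Proof.* From (4),
$$P(q,x)=\frac{b(q-1)}D+\frac{2|\sin(x/2)|}D\,P(1,x),\qquad D^2=(q-1)^2+4q\sin^2\frac x2 .$$
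For $q$ near one, the second identity gives
$$1-\frac{2|\sin(x/2)|}{D}=O\Big(\frac{(q-1)^2}{D^2}+|q-1|\Big).$$
In addition, $q_i-1=-s\nu y+O(\nu^2)$.

As long as $E_k\ge-c_0$ in $W_k$, we have $y^2\ge2c_0$. Then $c\le|\xi'|\le C$, and $D_i$ is comparable to $\nu+|\xi-2\pi k|$. By (14),
$$E_k'=yB+O(\nu)=\frac{b\nu y^2(1+O(\nu))}{D_i}+O\Big(\frac{\nu^2}{D_i^2}+\nu\Big).$$
The first term on the right is positive, and its integral across the wall is comparable to $\nu\log(1/\nu)$. The integral of the second is $O(\nu)$. In particular $E_k\ge-c_0$ persists, and the assertions follow. ∎

**Lemma 5.2 (cells).** *During any stay in $C_k$, however long, $E_k$ changes by $O(\nu)$. If $E_k\le-\Delta$ at its start, the stay lasts a $\tau$-time $O(1)$. If it lasts forever, then $|y|+|\xi-\xi_k|=O(\nu)$ at all large times.*

*Proof.* On $C_k$ let
$$f=\operatorname{sign}(\xi-\xi_k)\Big(2\int_{\xi_k}^\xi F\Big)^{1/2}.$$
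This function is smooth in $(\xi,p)$, with $ff_\xi=F$ and $f_\xi\ge c$. By (5), $B=O(\nu)$ on $C_k$. Thus $y_\pm=y\pm f$ satisfy
$$y_\pm'=\pm f_\xi\,y_\pm+O(\nu),\qquad 2E_k=y_+y_- .$$
With $\Sigma=|y_+|+|y_-|$, we obtain, almost everywhere,
$$|E_k'|\le C\nu\Sigma,\qquad (|y_+|-|y_-|)'\ge c\Sigma-C\nu .$$

Fix a large constant $C_1$. On any interval where $\Sigma\ge C_1\nu$, the second inequality gives $\int\Sigma\,d\tau\le C$, so $E_k$ changes by $O(\nu)$. Whenever $\Sigma\le C_1\nu$, we have $E_k=O(\nu^2)$. Splitting a time interval at the first and last such instants proves the first assertion.

If $E_k\le-\Delta$ initially, then $\Sigma\ge c$ throughout, and $\int\Sigma\,d\tau\le C$ proves the second. Finally, during an infinite stay we must have $|y_+|\le C\nu$, since otherwise $y_+$ grows without bound, and $|y_-|\le C\nu$ holds eventually. ∎

### 5.3 The crossing

We say that link $i$ is *locked* if, at all sufficiently large times,
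$$|\log q_i|<\nu\qquad\text{and}\qquad x_i\in(\pi/2,3\pi/2)\pmod{2\pi}. \tag{18}$$

**Proposition 5.3.** *Suppose that (12) holds on an interval $I\subset[\nu,T^*)$ with first point $t_0$, and that $|w(t_0)|\ge\omega$. Then $w\le w(t_0)+\nu$ and $D_i\ge c\nu$ on $I$. If $I$ is unbounded, link $i$ is locked.*

*Proof.* If $w(t_0)\le-\omega$, everything follows from (13), which also shows that $I$ is bounded. Let $w(t_0)\ge\omega$. Then (13) applies until $y$ first equals $-Y$. If $y$ later reaches $Y$, then (13) applies from that time on, and $I$ is bounded. It remains to follow the solution from $y=-Y$ until $y=Y$, or until $I$ ends. Call $E_k$ the *local energy* when $\xi\in W_k\cup C_k$.

*Motion to the left.* By (17), the local energy is initially positive and the solution moves left. If it traverses a cell $C_k$, then $E_k\ge0$ at an instant when $\xi=\xi_k$. By Lemma 5.2 it therefore reaches $W_k$ with $E_k\ge-C\nu$, and by Lemma 5.1 it crosses $W_k$. By (16), each period traversed lowers the local energy by at least $6\Delta$. Hence $y$ stays above $-2Y$, and there is a first cell $C_{k-1}$ which the solution enters from the right and does not traverse. At entry, $E_k\ge-C\nu$.

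If the solution stays in $C_{k-1}$ forever, then Lemma 5.2 and (15) show that the link is locked. Otherwise it returns to $W_k$.

*Reflection.* We claim that $E_k\ge-C\nu$ on return. If $E_{k-1}\le-\Delta$ at entry, the stay lasts a bounded time. Both $E_{k-1}$ and $\bar F$ then change by $O(\nu)$, and so does $E_k$. If instead $E_{k-1}>-\Delta$ at entry, then on return $E_k\ge-\Delta-C\nu+2\pi\Delta>0$.

*Motion to the right.* The solution now crosses $W_k$ and enters $C_k$ with $y>0$ and
$$E_k\ge c\nu\log(1/\nu)-C\nu .$$
By Lemma 5.2 and (17), $y^2/2\ge E_k\ge\nu$ throughout $C_k$. Thus $\xi'\ge\sqrt\nu$, and the cell is traversed. From then on $y$ stays positive, and the local energy rises by at least $6\Delta$ per period. So $y$ reaches $Y$ in finite time.

We have $D_i\ge c$ in the cells, and Lemma 5.1 gives $D_i\ge c\nu$ in every wall visited. Outside the resonance zone, $D_i\ge|q_i-1|\ge c\nu$. ∎

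**Remark 5.4.** A close pass pushes the pursuer radially away from its neighbor. This increases the difference of their angular velocities, whichever agent is outside. The resulting energy gain, of order $\nu\log(1/\nu)$, exceeds all the $O(\nu)$ errors in (14), which is why those errors never need to be computed.

## 6. Global analysis: Posts and runners

At time $\nu$, assign an *outer post* to each peak and an *inner post* to each valley. Outer posts have sign $+1$ and inner posts have sign $-1$, and the two kinds alternate around the cycle. If $n$ is even, every agent holds its post permanently.

If $n$ is odd, one agent holds no post, and we call it the *runner*. Denote it by $i+1$. Let $s$ be the sign of the post held by its pursuer $i$, and put $w=s\log q_i$. We call link $i$ *active*. The current *stage* ends when $w$ first reaches $-2\omega$. At that instant agent $i+1$ takes over the post of agent $i$, and agent $i$ becomes the runner for the next stage. Thus $i$ decreases by one and $s$ changes sign.

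We will show that two conditions persist:

**(I1)** For any two adjacent posts, the radius of the outer holder is at least $e^{\delta/2}$ times that of the inner holder.

**(I2)** If there is a runner, then $s\log q_{i+1}\ge\omega$.

Under (I1) we have $s\log q_{i+1}\ge\delta/2-w$. Hence the active link satisfies (12) whenever $|w|\le3\omega$. Each stage begins with $w\ge\delta/4$ and $s\log q_{i+1}\ge2\omega$. Since $|\dot w|\le C\varepsilon$, stages cannot accumulate in finite time.

To follow a post through its changes of holder, we give it a radius $R$. If the holder's link is not active, $R$ is the holder's $\hat r$. For the post held by agent $i$, we set
$$R=\hat r_{i+1}\exp\big(s\,\psi(\hat w)\big). \tag{19}$$
Here $\psi$ is the continuous piecewise linear function such that

- $\psi(u)=0$ for $u\le-\omega$, and $\psi(u)=u$ for $u\ge\omega$;
- $\psi(u)=\omega/2$ for $|u|\le\omega/4$;
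- $\psi$ has slope $2/3$ on the two remaining intervals.

When $|w|\le\omega/8$, we read $\psi(\hat w)$ as $\omega/2$, so that $\hat r_i$ is never used near resonance. Formula (19) gives $R=\hat r_i$ at the start of a stage and $R=\hat r_{i+1}$ at its end. Consequently $R$ is continuous and locally Lipschitz across all stages, and it stays within a factor $e^{3\omega}$ of the holder's radius.

**Proposition 6.1.** *We have $T^*=\infty$ and $D_l\ge c\nu$ for all $l$. Conditions (I1) and (I2) hold for all $t\ge\nu$. Almost everywhere in time,*
$$\dot R\ge\sigma\varepsilon\ \text{ at outer posts},\qquad \dot R\le-\sigma\varepsilon\ \text{ at inner posts with } R\ge H/2. \tag{20}$$

*Proof.* Suppose that (I1) and (I2) hold up to some time before $T^*$. We first prove (20) up to that time. If $R$ is the holder's $\hat r$, which includes the case $\hat w\ge\omega$ in (19), then (20) follows from (8) and Lemma 4.2.

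In the remaining case $|w|\le3\omega$, and
$$\frac{\dot R}R=\psi'\,\frac{\dot{\hat r}_i}{\hat r_i}+(1-\psi')\frac{\dot{\hat r}_{i+1}}{\hat r_{i+1}},$$
where the slope $\psi'$ lies in $[0,2/3]$ and the first term is absent near resonance. If $s=1$ or $R\ge H/2$, our choice of constants gives
$$sv_{i+1}\ge\Delta-2\sigma\ge0.9\,\Delta,\qquad sv_i\ge-\Delta/10-2\sigma\ge-\Delta/8 .$$
Lemma 4.2 then yields $s\dot R\ge\varepsilon\Delta/10\ge\sigma\varepsilon$.

Every post starts with $R\ge H/2$. By (20), outer posts never fall below their initial radii, and inner posts never rise above theirs. The ratios in (I1) are therefore at least $e^{0.9\delta-7\omega}>e^{\delta/2}$, also just after a change of holder.

For (I2), observe that link $i+1$ is followed by a link between two holders, so $-s\log q_{i+2}\ge\delta/2$. Apply Proposition 5.3 to link $i+1$, with sign $-s$. It shows that $s\log q_{i+1}$ cannot fall from $2\omega$ to below $2\omega-\nu$. Both conditions thus hold with a margin, and persist on $[\nu,T^*)$.

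Every inactive link has $|\log q_l|\ge\omega$. The active link has $w>2\omega$ until $w$ first reaches $2\omega$. After that, Proposition 5.3 keeps $w$ below $3\omega$ and gives $D_i\ge c\nu$ for the rest of the stage. Hence all $D_l\ge c\nu>2\varepsilon$, and Lemma 4.1 gives $T^*=\infty$. ∎

In particular, with $T_0=\nu+2\max_l r_l(0)/(\sigma\varepsilon)$, we have for $t\ge T_0$
$$r\ge\tfrac12\sigma\varepsilon t\ \text{ for outer holders},\qquad r\le\tfrac34H\ \text{ for inner holders}. \tag{21}$$

**Proposition 6.2.** *If a stage never ends, its active link is locked.*

*Proof.* By Proposition 5.3, it suffices to show that $w$ reaches $2\omega$. Suppose that $w>2\omega$ forever. Then Lemma 4.2 applies to agents $i$ and $i+1$, with $m=\omega$.

Let $s=1$. By (I2) and (8), $r_{i+1}\to\infty$, while $r_{i+2}$ is bounded by (21). Thus $v_{i+1}\to b-a$, whereas $\limsup v_i\le b-a$. Comparing the linear growth rates of $\hat r_i$ and $\hat r_{i+1}$ gives $\limsup q_i\le1+O(\varepsilon)$, a contradiction.

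Let $s=-1$. Now $r_{i+1}$ is bounded by (I2) and (8), while $r_{i+2}\to\infty$. Thus $g(q_{i+1})\to0$, and Lemma 4.2 gives $\limsup r_{i+1}\le1/a+O(\varepsilon)$. Since $g\ge0$, the same lemma gives $\liminf r_i\ge1/a-O(\varepsilon)$. Hence $\liminf q_i\ge1-O(\varepsilon)$, again a contradiction. ∎

## 7. Instability of locked pairs

It remains to show that locking has measure zero. A locked pair may recede to infinity, where its instability is only polynomial in time. Moreover, a perturbation of the pursuer travels around the cycle and returns to the agent being pursued. We must show that this feedback is too weak to cancel the instability.

### 7.1 The variational equations

Let $n$ be odd, and fix a link $i$ and a bounded open set $\mathcal Z'\subset\mathcal Z$. In this section, $K$ denotes constants that may depend on the parameters, on $n$ and on $\mathcal Z'$, but not on the large time $T$ below. Consider a solution starting in $\mathcal Z'$ such that, for some $T_1\ge T$,
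$$\text{(18) holds on } [T/2,T],\qquad x_i\in[\pi/2,3\pi/2]\ \text{ on } [T,T_1]. \tag{22}$$

Only the active link can satisfy (18). The arc in (22) lies within one cell, so Lemma 5.2 and (17) give $|y|\le7$ on $[T/2,T_1]$. Hence the stage does not end, and $q_i=1+O(\nu)$.

By (21), for large $T$ each agent is either *near*, with $r_l\le H$, or *far*, with $t/K\le r_l\le Kt$, throughout $[T/2,T_1]$. Agents $i$ and $i+1$ have the same type, and every other link joins opposite types. All links satisfy $\rho_l\ge c\max(r_l,r_{l+1})$. By (3), $\gamma_l$ is then $O(1/\rho_l)$, as are its derivatives in $\log r_l$, $\log r_{l+1}$, $x_l$, $h_l$ and $h_{l+1}$.

Denote a solution of the variational equations by tildes. Put $\zeta_l=\tilde r_l/r_l$ and $N_l=|\zeta_l|+|\tilde\varphi_l|+|\tilde h_l|$. From (2),
$$
\begin{aligned}
r_l\dot\zeta_l&=\tilde h_l\cos h_l-\zeta_l\sin h_l,\qquad\quad r_l\dot{\tilde\varphi}_l=-\zeta_l\cos h_l-\tilde h_l\sin h_l,\\
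\dot{\tilde h}_l&=-\big(\varepsilon^{-1}+O(1)\big)\tilde h_l-\frac{\cos h_l}{r_l}\zeta_l+\cos(\kappa_l-\beta)\,\tilde\chi_l+O\Big(\frac\varepsilon{\rho_l}\Big)(N_l+N_{l+1}),
\end{aligned}\tag{23}
$$
where $\tilde\chi_l=q_l\chi_q(\zeta_l-\zeta_{l+1})+\chi_x(\tilde\varphi_{l+1}-\tilde\varphi_l)$.

The time derivative of the solution is itself a variation. For it, $N_l=O(1)$ and $\tilde\chi_l=\gamma_l-\dot\varphi_l=O(1/r_l)$. Thus (23) gives
$$\frac d{dt}\big(r_l|\dot h_l|\big)\le-\frac{r_l|\dot h_l|}{4\varepsilon}+C .$$
Integrating from $T/2$, we obtain for large $T$
$$|\dot h_l|\le C\varepsilon/r_l\qquad\text{on } [T,T_1]. \tag{24}$$

From now on we consider the variation with
$$(\zeta_i,\tilde\varphi_i,\tilde h_i)=(\nu,-1,\varepsilon)\quad\text{and}\quad N_l=0\ \ (l\ne i)\qquad\text{at time } T. \tag{25}$$
For $t\in[T,T_1]$, define
$$M_l(t)=\sup_{[T,t]}N_l,\qquad J_l(t)=\int_T^t\frac{|\zeta_l|+|\tilde h_l|}{r_l}\,dt' .$$

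**Lemma 7.1.** *For sufficiently large $T$, we have $M_{i+1}\le K(M_i+J_i)/T$ on $[T,T_1]$.*

*Proof.* We estimate each agent $l\ne i$ in terms of the agent it pursues.

*Far agents.* If $l$ is far, then $l+1$ is near, and (5) gives $q_l|\chi_q|+|\chi_x|\le K/t$. Fix $t$ and put $M=M_l(t)+M_{l+1}(t)$. For $T\le u\le t$, (23) gives $|\tilde h_l(u)|\le KM/u$. Since $\dot{\tilde r}_l=\tilde h_l\cos h_l$, it follows that
$$|\zeta_l(u)|+|\tilde h_l(u)|\le KM\,\frac{1+\log(u/T)}u .$$
Also $|\tilde\varphi_l|\le J_l$. Hence $M_l+J_l\le KM/T$, and for large $T$
$$M_l+J_l\le KM_{l+1}/T. \tag{26}$$

*Near agents.* If $l$ is near, then $l+1$ is far. Write $X=(r,h,x)=(r_l,h_l,x_l)$. Its equation has the form $\dot X=V(X;r_{l+1},h_{l+1})$. By (3) and (5), the derivatives of $V$ in $\log r_{l+1}$ and $h_{l+1}$ are $O(1/r_{l+1})$. With $A=\partial_XV$, and using (24),
$$|\ddot X-A\dot X|\le Kt^{-2},\qquad |\dot{\tilde X}-A\tilde X|\le C\dot J_{l+1}.$$

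Take $T$ so large that $r_{l+1}\ge H/\varepsilon$. Then $\dot x=-(1+O(\varepsilon))/r$, so we can write
$$\tilde X=\theta\dot X+(Q_1,Q_2,0).$$
Let $\mathcal E$ stand for any term bounded by $K(t^{-2}|\theta|+\dot J_{l+1})$. Substitution gives
$$\dot\theta\,\dot X+(\dot Q_1,\dot Q_2,0)=A(Q_1,Q_2,0)+\mathcal E .$$
Since $\dot r$ and $\dot h$ are $O(\varepsilon)$, the three components yield
$$
\begin{aligned}
\dot\theta&=-Q_1/r+O(\varepsilon)(|Q_1|+|Q_2|)+\mathcal E,\\
\dot Q_1&=Q_2+(\dot r/r)Q_1+O(\varepsilon^2)(|Q_1|+|Q_2|)+\mathcal E,\\
\dot Q_2&=-\big(r^{-2}+O(\varepsilon)\big)Q_1-\big(\varepsilon^{-1}+O(1)\big)Q_2+\mathcal E .
\end{aligned}
$$
Therefore $Q=(Q_1+\varepsilon Q_2)/r$ satisfies
$$\dot Q=-\varepsilon r^{-2}Q+O\big(\varepsilon^2|Q|+\varepsilon|Q_2|\big)+\mathcal E .$$
Because $1/4\le r\le H$, the function $G=|Q|+\varepsilon^{3/2}|Q_2|$ obeys
$$\dot G\le-c\varepsilon G+|\mathcal E|,\qquad |\dot\theta|\le KG+|\mathcal E| .$$

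At time $T$ we have $|\theta|+G\le KM_{l+1}$. Integrating the two inequalities in turn gives
$$\sup G+\sup|\theta|\le K(M_{l+1}+J_{l+1})+\frac KT\sup|\theta| ,$$
with suprema over $[T,t]$. For large $T$ the last term can be absorbed. Since $\tilde\varphi_l=\tilde\varphi_{l+1}-\tilde x_l$, we conclude that
$$M_l\le K(M_{l+1}+J_{l+1}). \tag{27}$$

Now apply (26) and (27) successively to $l=i-1,i-2,\dots,i+1$. These $n-1\ge2$ agents alternate in type. So (26) is used at least once, and supplies the factor $1/T$. ∎

**Lemma 7.2.** *For sufficiently large $T$, the variation (25) satisfies*
$$\tilde x_i(t)\ge\frac12\exp\Big(c\nu\int_T^t\frac{dt'}{r_i}\Big)\qquad\text{on } [T,T_1].$$

*Proof.* Put $\Phi=-\tilde\varphi_i$, $Z_1=\zeta_i/(\nu\Phi)$ and $Z_2=\tilde h_i/(\varepsilon\Phi)$. All three equal one at time $T$. Let $\Lambda=8/\sin\delta$. On the arc in (22),
$$\Pi:=\cos(\kappa_i-\beta)\,\chi_x=\tfrac12\cos(x_i/2-\beta)+O(\nu)\in[2/\Lambda,\Lambda/2].$$
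As long as $\Phi>0$, $Z_1,Z_2\in[1/\Lambda,\Lambda]$ and $M_{i+1}\le\nu\Phi$, equations (23) give
$$\frac{\dot\Phi}\Phi=\frac\nu{r_i}\big(Z_1+O(\nu)\big),\qquad \dot Z_1=\frac\nu{r_i}\big(Z_2-Z_1^2+O(\nu)\big),\qquad \dot Z_2=\frac1\varepsilon\big(\Pi-Z_2+O(\nu)\big).$$
The last two derivatives point strictly into the square $[1/\Lambda,\Lambda]^2$ on its boundary. Moreover $\dot\Phi\ge\nu\Phi/(2\Lambda r_i)$, which implies $M_i\le2\Phi$ and $J_i\le4\Lambda^2\Phi$. Lemma 7.1 then gives $M_{i+1}\le K\Phi/T\le\nu\Phi/2$ for large $T$.

All the assumed bounds therefore persist on $[T,T_1]$. Finally, $\tilde x_i=\Phi+\tilde\varphi_{i+1}\ge\Phi/2$. ∎

### 7.2 Completion of the proofs

**Proposition 7.3.** *For odd $n$, the initial states in $\mathcal Z$ whose solutions have a locked link form a null set.*

*Proof.* Fix $i$, $\mathcal Z'$ and a sufficiently large integer $T$. Let $\mathcal O$ be the set of states at time $T$ of those solutions from $\mathcal Z'$ that satisfy (18) on $[T/2,T]$. This set is open. Let $\mathcal W\subset\mathcal O$ be the Borel subset for which $x_i\in(\pi/2,3\pi/2)$ at all $t\ge T$.

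In the coordinates $(\log r_l,\varphi_l,h_l)$, the vector (25) is constant. Suppose that two distinct points of $\mathcal W$ are joined by a segment in $\mathcal O$ parallel to this vector. Suppose also that some solution from the segment reaches an end of the arc, and let $T_1$ be the first time this happens. By Lemma 7.2, $x_i(T_1)$ is monotone along the segment. It therefore lies between its values at the two endpoints, which are inside the open arc. This is a contradiction.

So all solutions from the segment stay in the arc forever. Since $r_i\le Kt$, Lemma 7.2 now shows that the derivative of $x_i(t)$ along the segment tends to infinity uniformly. This is impossible, because the arc is bounded.

Each line parallel to (25) thus meets $\mathcal W$ in a discrete set, and $\mathcal W$ is null by Fubini's theorem. The time-$T$ map is a diffeomorphism of $\mathcal Z'$ onto its image, so the preimage of $\mathcal W$ is null too. Countably many choices of $i$, $\mathcal Z'$ and $T$ cover all locked solutions. ∎

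*Proof of Theorem 3.1.* Parts (a) and (b) follow from Lemma 4.1, Proposition 6.1 and (21), since $\varepsilon\ge1-\lambda$.

Let $n$ be odd. By Propositions 6.2 and 7.3, almost every solution passes through infinitely many stages. Let $t_k$ be the end of the $k$-th stage. From one stage to the next, the runner's index decreases by one, and the post it takes over changes sign. By (21), the runner is alternately a guard and an explorer at the times $t_k$, for large $k$. The same agent runs again $n$ stages later. Since $n$ is odd, it then runs in the opposite direction, so every agent takes both roles infinitely often.

During a stage the runner travels between an inner and an outer post, at radial speed at most $8\varepsilon$. Hence, for large $k$,
$$8\varepsilon(t_{k+1}-t_k)\ge\tfrac13\sigma\varepsilon t_k-H,$$
and $\liminf t_{k+1}/t_k\ge1+\sigma/24$. ∎

*Proof of Corollary 3.2.* Almost surely, the distances to the beacon are positive and distinct, and no $\kappa_{ib}$ equals $-\pi/2$. Choose $\delta$ so that the ratio and bearing conditions defining $\mathcal Z$ hold with probability at least $1-\eta/2$. Next choose $\ell_0$ so that all $\rho_{ib}>H\ell_0$ with probability at least $1-\eta/2$. Conditions (7) and $\ell<\ell_0$ define a nonempty open set of parameters, to which Theorem 3.1(c) applies. There are finitely many numberings of the agents, so renumbering preserves null sets. ∎

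*Proof of Corollary 3.3.* Each agent crosses the circle of radius $L$ at arbitrarily large times. For $t\ge\nu$ its polar angle increases without bound, and
$$\Big|\frac{d\log r_i}{d\varphi_i}\Big|=|\tan h_i|\le9\varepsilon .$$
Within half a turn before or after a late crossing, it reaches the polar angle of the given point. Its distance from the point is then at most $(e^{9\pi\varepsilon}-1)L\le60(1-\lambda)L$. ∎

**Remark 7.4.** The proofs use only that the coefficient of $\gamma_i$ in (2) lies in $[0,\varepsilon]$. The results therefore also hold if the last term of (1) is deleted, in which case each agent needs nothing but its two bearings.

## 8. Conclusion

We have shown that identical agents under weakly coupled beacon-referenced cyclic pursuit, with parameters satisfying (7) and initial states in $\mathcal Z$, divide into guards and explorers. In an even cycle the division is permanent. In an odd cycle the roles rotate forever for almost every such state, so that every agent searches at ever greater range and keeps returning. The law contains no roles, clocks or messages, and the same parameters work for every group size.

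Several questions remain open. We have not computed $\lambda_0$, and we give no upper bound on the duration of a stage, since a pair can linger near a locked state. Encounters between agents that are not neighbors do not affect the law and have not been excluded. Finally, for $n\ge4$, an initial ordering that is not zigzag has several runners. Their interaction would require an analysis of simultaneous resonances on adjacent links.

## References

Chazy, J. (1922). Sur l'allure du mouvement dans le problème des trois corps quand le temps croît indéfiniment. *Annales Scientifiques de l'École Normale Supérieure*, 39, 29–130.

Elowitz, M. B., and Leibler, S. (2000). A synthetic oscillatory network of transcriptional regulators. *Nature*, 403, 335–338.

Galloway, K. S., and Dey, B. (2015). Station keeping through beacon-referenced cyclic pursuit. *Proceedings of the American Control Conference*. arXiv:1503.03388.

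Galloway, K. S., and Dey, B. (2016). Stability and pure shape equilibria for beacon-referenced cyclic pursuit. *Proceedings of the American Control Conference*.

Galloway, K. S., and Dey, B. (2017). Collective motion under beacon-referenced cyclic pursuit. arXiv:1702.05116.

Galloway, K. S., and Dey, B. (2019). Beacon-referenced pursuit for collective motions in three dimensions. arXiv:1911.02895.

Galloway, K. S., Justh, E. W., and Krishnaprasad, P. S. (2013). Symmetry and reduction in collectives: cyclic pursuit strategies. *Proceedings of the Royal Society A*, 469.

Galloway, K. S., Justh, E. W., and Krishnaprasad, P. S. (2016). Symmetry and reduction in collectives: low-dimensional cyclic pursuit. *Proceedings of the Royal Society A*, 472.

Kumar, P. R., and Seidman, T. I. (1990). Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Transactions on Automatic Control*, 35, 289–298.

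Mallet-Paret, J., and Smith, H. L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *Journal of Dynamics and Differential Equations*, 2, 367–421.

Marshall, J. A., Broucke, M. E., and Francis, B. A. (2004). Formations of vehicles in cyclic pursuit. *IEEE Transactions on Automatic Control*, 49, 1963–1974.

Neishtadt, A. I. (2014). Averaging, passage through resonances, and capture into resonance in two-frequency systems. *Russian Mathematical Surveys*, 69, 771–843.

Sitnikov, K. A. (1960). The existence of oscillatory motions in the three-body problem. *Doklady Akademii Nauk SSSR*, 133, 303–306.

Wehner, R., and Srinivasan, M. V. (1981). Searching behaviour of desert ants, genus *Cataglyphis* (Formicidae, Hymenoptera). *Journal of Comparative Physiology*, 142, 315–338.

Wei, E., Justh, E. W., and Krishnaprasad, P. S. (2009). Pursuit and an evolutionary game. *Proceedings of the Royal Society A*, 465, 1539–1559.

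Yao, Z., Yao, Y., and Hu, X. (2025). An emergence-oriented approach to circular formation. arXiv:2506.05157.
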